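# Robust Tensor Completion with an Unknown Low-Rank Unfolding: A Convex Model for Cross-Free Families and a Lower Bound for Crossing Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Mu, Goldfarb and Wright sought a convex model that recovers a tensor from sampled and corrupted entries when one mode, not known in advance, has low rank. Their proof uses a mutual incoherence condition that forces every mode to have low rank. We construct a semidefinite-representable norm that does not need this condition. Consider a tensor of order $K\ge3$ with $N$ entries and smallest dimension $d$, and suppose that the polar factor of one mode unfolding has entries of magnitude at most $\sqrt{\nu/N}$. One convex program then recovers the tensor with high probability at Bernoulli sampling rate $O(K^2\nu\log N/d)$, even if observations are corrupted independently with any fixed probability below $1/2$. For fixed $K$, this rate is optimal even when the mode is known. At the cost of at most one more factor $\nu$, the construction extends to every family of pairwise non-crossing unfoldings, with $d$ the shortest side of an unfolding. It cannot extend further. For any two crossing unfoldings, in dimensions at least 10, we give two 0/1 tensors that differ in a single entry, each incoherent and of rank 9 in one of the two unfoldings.

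**Keywords:** robust low-rank tensor completion, unknown low-rank mode, incoherence conditions, cross-free families, strongly convex programming.

## 1 Introduction

A tensor can be flattened into a matrix in many ways. If one flattening is known to be incoherent and of low rank, matrix completion applies to it directly. Often one does not know which flattening this is, and would like a single convex model that succeeds whichever it turns out to be.

Huang, Mu, Goldfarb and Wright [6] put this goal at the center of their study of the sum of nuclear norms (SNN) of [8]. They assume matrix incoherence in one unspecified mode, together with a *mutual incoherence* condition involving all modes. As Section 2 shows, the second assumption bounds the whole Tucker rank. The latent nuclear norm [10] and its scaled version [12] do adapt to the best mode in denoising and prediction error. However, both SNN and the latent norm can fail at exact completion when only one mode is incoherent. More balanced unfoldings need fewer samples [9], so the same question arises for general families of unfoldings.

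We determine for which families the goal can be reached. There are three contributions.

1. We construct a norm that recovers a tensor from randomly sampled and randomly corrupted entries under the joint incoherence condition (1.1) in one unknown mode. Nothing is assumed about the other modes. The guarantee has a single logarithm, allows any fixed corruption probability below $1/2$, and permits a strongly convex perturbation.
2. We extend the guarantee to all cross-free families of unfoldings. These include the tensor train unfoldings and the unfoldings of any dimension tree. For bounded order and incoherence parameter, the sampling rate is minimax optimal.
3. We show that one crossing pair makes adaptation impossible for every estimator, convex or not, already at rank 9 and $\nu=256$. Reliable exact recovery then needs almost all entries, and under a positive corruption rate even all entries do not suffice.

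### 1.1 Preliminary: Recovery from a Known Unfolding

- **[Incoherence]** Let an $a\times b$ matrix have compact singular value decomposition $U\Sigma V^\top$, and put $N=ab$. We call it *$\nu$-incoherent* if
$$\|UV^\top\|_\infty\le\sqrt{\nu/N}.\tag{1.1}$$
This is the joint incoherence condition of [1, 2], with $\nu=\mu r$. Summing squares along rows and columns gives $\|U^\top e_i\|^2\le\nu/a$ and $\|V^\top e_j\|^2\le\nu/b$. In particular the rank is at most $\nu$.

- **[Known guarantees]** For $n\times n$ matrices, Li [7] proved exact recovery at sampling rate $O(\nu\log^2n/n)$ with a small constant corruption probability. Without corruption, Hariri [5] and Yan et al. [13] recently reached the optimal single logarithm, under an incoherence condition weaker than (1.1). To apply any of these results to a tensor, one must name the unfolding.

### 1.2 Notation and Tensor Basics

Tensors lie in $\mathbb R^{n_1\times\cdots\times n_K}$, where $K\ge3$ and $n_j\ge2$. We put $N=\prod_jn_j$. The letter $e$ without a subscript denotes an entry position or the corresponding unit tensor. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral or Euclidean norm.

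**Unfoldings:** For a nonempty proper subset $A\subset[K]$, put $n_A=\prod_{j\in A}n_j$. The unfolding $\mathcal X_{(A)}$ is the $n_A\times(N/n_A)$ matrix whose rows are indexed by the modes in $A$. Its columns are the *$A$-fibers*. The pair $\{A,A^c\}$ is a *split*. Its two sides give transposed unfoldings.

**Tensor-matrix multiplication:** For an $n_A\times n_A$ matrix $M_A$, the tensor $M_A\mathcal X$ has unfolding $M_A\mathcal X_{(A)}$. If $A\cap B=\emptyset$, then $M_A$ and $M_B$ commute. In that case $M_B$ acts on $\mathcal X_{(A)}$ as right multiplication by a matrix of norm $\|M_B\|$.

**Observations:** Each position belongs to $\Omega$ independently with probability $\rho$. Each observed position belongs to the corrupted set $\Lambda$ independently with probability $\gamma<1/2$. We observe $\Omega$ and
$$\mathcal B=\mathcal P_\Omega\mathcal X_0+\mathcal E_0,\qquad \mathcal E_0=\mathcal P_\Lambda\mathcal E,$$
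where $\mathcal E$ is an arbitrary fixed tensor and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

### 1.3 Organization of the Paper

Section 2 introduces the model and states the results. Section 3 contains the proofs. Section 4 discusses what remains open.

## 2 Completion with an Unknown Low-Rank Unfolding

Fix a family $\mathfrak F$ of $p$ distinct splits. Write $\mathcal X_{(i)}$ for an unfolding along the $i$th split. Let $d$ be the smallest number of rows or columns among these unfoldings, and put $m=N/d$. Every side $A$ of a split in $\mathfrak F$ then satisfies $d\le n_A\le m$.

- **[Mutual incoherence bounds every rank]** Take a cubical tensor $\mathcal X_0$ with mode ranks $r_i$, and let $\mathcal U_i$ be the refolded polar factor of mode $i$. The proof in [6] uses the bound $\|\sum_i\mathcal U_i\|_\infty\le K\sqrt{\mu r_k/N}$. Each $\mathcal U_i$ is obtained from $\mathcal X_0$ by applying a positive semidefinite matrix in mode $i$. These operators commute, so $\langle\mathcal U_i,\mathcal U_j\rangle\ge0$. Therefore
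$$\sum_ir_i\le\Big\|\sum_i\mathcal U_i\Big\|_F^2\le K^2\mu r_k.$$

- **[Comparison with existing norms]** For odd $n$, let $u,u'\in\mathbb R^n$ be orthonormal, with last entry zero and all other entries $\pm(n-1)^{-1/2}$. Put $t=1/n$ and
$$\mathcal X'=u\otimes u\otimes u+u'\otimes u\otimes u',\qquad \mathcal X_0=\mathcal X'+t\,u\otimes e_n\otimes e_n.$$
The first mode of $\mathcal X_0$ is $14$-incoherent. The equally weighted SNN of $\mathcal X_0$ exceeds that of $\mathcal X'$ by at least $2t$. Its latent norm, $\min\{\sum_i\|(\mathcal Z_i)_{(i)}\|_*:\sum_i\mathcal Z_i=\mathcal X_0\}$, is at least $\sqrt2+t/\sqrt2$, as pairing with $(\mathcal X'+u\otimes e_n\otimes e_n)/\sqrt2$ shows.

  Suppose that a fraction $\hat\rho$ of the support of the last term is observed, and erase the rest of that term. The result fits the data. Its SNN exceeds that of $\mathcal X'$ by at most $3t\sqrt{\hat\rho}$, and its latent norm is at most $\sqrt2+t\sqrt{\hat\rho}$. Both models therefore fail when $\hat\rho<4/9$.

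- **[The new norm]** For $\theta>0$, define the *clipped nuclear norm*
$$\begin{aligned}\psi_j(\mathcal X)&=\min_{\mathcal L+\mathcal S=\mathcal X}\ \|\mathcal L_{(j)}\|_*+\theta\|\mathcal S\|_1\\&=\max\{\langle\mathcal Y,\mathcal X\rangle:\ \|\mathcal Y_{(j)}\|\le1,\ \|\mathcal Y\|_\infty\le\theta\}.\end{aligned}\tag{2.1}$$
Then set
$$\Psi_i(\mathcal Z)=\|\mathcal Z_{(i)}\|_*+\sum_{j\ne i}\psi_j(\mathcal Z),\qquad \Psi(\mathcal X)=\min_{\mathcal Z_1+\cdots+\mathcal Z_p=\mathcal X}\sum_i\Psi_i(\mathcal Z_i).\tag{2.2}$$
The norm $\Psi$ does not depend on the data. It is represented by a semidefinite program with $p^2$ nuclear norms.

  Clipping leaves the nuclear norm of a sufficiently incoherent unfolding unchanged, so such an unfolding always attains $\min_i\Psi_i$. Clipping also keeps the subgradients of the other terms entrywise small, which is what mutual incoherence had to assume. The ingredients have precedents: (2.1) is the optimal value of robust PCA [1], the outer minimum in (2.2) is the operation behind the latent norm [10], and Yuan and Zhang [14] built incoherence into a different tensor norm.

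- **[Strongly convex programming]** Following [6], we allow a quadratic perturbation with parameter $\tau\ge0$:
$$\min_{\mathcal X}\ f(\mathcal X):=\Psi(\mathcal X)+w\|\mathcal B-\mathcal P_\Omega\mathcal X\|_1+\frac\tau2\|\mathcal X\|_F^2+\frac\tau2\|\mathcal B-\mathcal P_\Omega\mathcal X\|_F^2.\tag{2.3}$$

### 2.1 Incoherence and Crossing Conditions

**Definition 2.1.** For $\nu\ge1$, the class $\Sigma(\mathfrak F,\nu)$ consists of the nonzero tensors having at least one $\nu$-incoherent unfolding in $\mathfrak F$.

**Definition 2.2.** Two splits *cross* if each side of one meets both sides of the other. A family is *cross-free* if no two members cross. Two distinct non-crossing splits have disjoint sides $A$ and $B$, leaving a nonempty set $C=[K]\setminus(A\cup B)$. A cross-free family is *separated* if $n_C\ge d$ for every pair.

The $K$ single modes form a separated family for all dimensions, with $d=\min_jn_j$. For cubical tensors, every cross-free family containing a single mode is separated.

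### 2.2 Main Results

**Theorem 2.3.** *There is an absolute constant $C_0$ with the following property. Let $\mathfrak F$ be cross-free. Put $\kappa=1$ if it is separated and $\kappa=2$ otherwise. Fix $\mathcal X_0\in\Sigma(\mathfrak F,\nu)$, a tensor $\mathcal E$, and $0<\beta\le1-2\gamma$. Suppose that*
$$\rho\ge C_0\,\frac{p^2\nu^\kappa\log N}{\beta^2d},\tag{2.4}$$
*and set $\theta=2\sqrt{\nu/N}$ and $w=6p\theta/(\beta\rho)$. Then, with probability at least $1-N^{-5}$, the tensor $\mathcal X_0$ is the unique solution of (2.3) for every $\tau\ge0$ with $\tau\|\mathcal B\|_F\le N^{-1/2}$.*

No condition is placed on the singular values. The rank need not be known, since one may use the largest $\nu$ allowed by (2.4).

**Theorem 2.4.** *Consider any estimator, possibly randomized.*

*(a) Suppose that two splits in $\mathfrak F$ cross and that all $n_j\ge10$. There are two 0/1 tensors, each of rank 9 and $256$-incoherent in one of these two unfoldings, that differ in exactly one entry. For one of them, and a suitable $\mathcal E$, the estimator fails with probability at least*
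$$\tfrac12\big(1-(1-2\gamma)\rho\big).$$

*(b) For any $\mathfrak F$, suppose that $\nu\le d$ and $\rho\le\min\{1/2,\ \nu\log N/(16d)\}$. The estimator fails on some member of $\Sigma(\mathfrak F,\nu)$ with probability at least $\frac12(1-\exp(-N^{1/4}))$. This holds even if $\mathcal E=0$ and the incoherent unfolding is revealed.*

Part (b) is the coupon-collector argument of Candès and Tao [3], included for comparison. The two theorems have the following consequences.

**Corollary 2.5.** *Fix $\gamma<1/2$. An $n\times\cdots\times n$ tensor with one unknown $\nu$-incoherent mode is recovered by (2.3), with probability at least $1-N^{-5}$, at any sampling rate $\rho\ge C_\gamma K^2\nu\log N/n$. Here $C_\gamma$ depends only on $\gamma$.*

This is the form of Theorem 2.2 of [6], for a different norm, without mutual incoherence and with one logarithm fewer. It covers, for example, incoherent tensors of Tucker rank $(1,n,n)$.

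**Corollary 2.6.** *Fix $K$, $\mathfrak F$, $\nu\ge256$ and $\gamma<1/2$, and consider cubical tensors as $n\to\infty$. Require exact recovery with probability tending to one, uniformly over $\mathcal X_0\in\Sigma(\mathfrak F,\nu)$ and $\mathcal E$.*

- *If $\mathfrak F$ is cross-free, the required expected number of observations is $\Theta(N\log N/d)$, and (2.3) attains it.*
- *Otherwise, $(1-o(1))N$ observations are required when $\gamma=0$, and no sampling rate suffices when $\gamma>0$.*

## 3 Architecture of the Proof

Sections 3.1–3.3 prove Theorem 2.3. Let $k$ index a $\nu$-incoherent unfolding $(\mathcal X_0)_{(k)}=U\Sigma V^\top$, and define $T$ by
$$T^\perp=\{\mathcal W:\ U^\top\mathcal W_{(k)}=0,\ \mathcal W_{(k)}V=0\}.$$
Put
$$\ell=\frac{4\nu}d=m\theta^2,\qquad q=\frac{\beta\rho}2,\qquad \eta=\sqrt{\frac{\ell\log N}q},\qquad \epsilon=\frac{\nu^{(1-\kappa)/2}}{50}.$$
Then $w=3p\theta/q$, and (1.1) gives $\|\mathcal P_Te\|_F^2\le\ell$ for every $e$. We take $C_0$ large enough that
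$$300\,p\eta/\sqrt\beta\le\epsilon/4.\tag{3.1}$$
In particular $12\eta\le1/2$ and $\ell\le1$.

### 3.1 Sampling Schemes and Model Randomness

The coupling and the sign-flipping device below follow Li [7]. Let $\Gamma_1,\Gamma_2$ be independent Bernoulli sets of rate $q'$, chosen so that $\Gamma=\Gamma_1\cup\Gamma_2$ has rate $\rho'=(1-2\gamma)\rho$. Then $q'\ge q$. Put $\mathcal R_t=\mathcal P_{\Gamma_t}/q'$.

Independently, let $\xi$ have i.i.d. entries in $\{-1,0,1\}$ with
$$\mathbb P(\xi_e=1)=\mathbb P(\xi_e=-1)=\gamma\rho/(1-\rho').$$
If $\gamma=0$, set $\xi=0$. Since $1-\rho'\ge2\gamma$, we have $\mathbb E\xi_e^2\le\rho$. The sets
$$\Omega=\Gamma\cup\{\xi\ne0\},\qquad\Lambda=\{\xi=1\}\setminus\Gamma$$
have the required joint law.

Let $\xi'$ be $\xi$ with its signs reversed on $\Gamma$. Then $(\Gamma_1,\Gamma_2,\xi')$ has the same law as $(\Gamma_1,\Gamma_2,\xi)$, and
$$\mathcal P_{\Gamma^c}\xi=(\xi+\xi')/2.\tag{3.2}$$

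### 3.2 Supporting Lemmas

We cannot simply make a certificate orthogonal to the tangent spaces of all unfoldings, because a sum of incoherent subspaces need not be incoherent. Instead we use an approximate projection adapted to each competitor.

**Lemma 3.1.** *Let $Y,Z$ be matrices of the same size, with $\|Y\|\le1$. Put $Q=YY^\top$ and $D=\|Z\|_*-\langle Y,Z\rangle$. Let $|\cdot|$ be any norm on matrices of the size of $Q$. There is an $H$ with $|H|\le1$ such that $J=HQ$ and $M=I-Q-J$ satisfy, for all $\Theta$ and $P$ of compatible sizes,*
$$|\langle\Theta,MZ\rangle|\le\big(3\|\Theta\|+\tfrac12|\Theta Y^\top|\big)D,\tag{3.3}$$
$$\|JZP\|_*^2\le4D\big(\|P\|^2D+\langle YP,ZP\rangle\big).\tag{3.4}$$

*Proof.* Write $Z=FG^\top$ with $\|F\|_F^2=\|G\|_F^2=\|Z\|_*$. Put $F_0=(I-Q)F$ and $G_0=G-Y^\top F$. Since $0\preceq Q\preceq I$,
$$2D=\|G_0\|_F^2+\operatorname{tr}F^\top(I-Q)F\ge\|G_0\|_F^2+\|F_0\|_F^2.$$

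Choose $H$ to minimize $\|F_0-HQF\|_F$ over $|H|\le1$. The residual is $R=F_0-JF=MF$. First-order optimality gives, for every $|H'|\le1$,
$$|\langle R,H'QF\rangle|\le\langle R,JF\rangle=\langle R,F_0-R\rangle\le\tfrac14\|F_0\|_F^2\le D/2.$$
In particular $\langle R,JF\rangle\ge0$, so both $\|R\|_F$ and $\|JF\|_F$ are at most $\|F_0\|_F$.

Now
$$MZ=RG^\top=R(G_0^\top+F_0^\top Y)+RF^\top QY.$$
The first term has nuclear norm at most $\|F_0\|_F(\|G_0\|_F+\|F_0\|_F)\le3D$. The inner product of the second term with $\Theta$ is $\langle R,\Theta Y^\top QF\rangle$. This proves (3.3).

Next,
$$\|P^\top G\|_F^2=\langle P^\top G,P^\top G_0\rangle+\langle YP,ZP\rangle\le\tfrac12\|P^\top G\|_F^2+\|P\|^2D+\langle YP,ZP\rangle.$$
Combining this with $\|JZP\|_*^2\le\|JF\|_F^2\|P^\top G\|_F^2\le2D\|P^\top G\|_F^2$ gives (3.4). □

For a linear map $\Phi$ from tensors to matrices, put
$$v(\Phi)^2=\max\Big\{\Big\|\sum_e\Phi(e)\Phi(e)^\top\Big\|,\ \Big\|\sum_e\Phi(e)^\top\Phi(e)\Big\|\Big\}.$$
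Thus $v(\Phi)$ is the larger of the norms of the block row and the block column formed by the matrices $\Phi(e)$. It follows that $v$ is a norm and that, for any operator $\mathcal A$ on tensors,
$$\|\Phi(\mathcal W)\|\le v(\Phi)\|\mathcal W\|_F,\qquad v(\Phi\mathcal A)\le v(\Phi)\|\mathcal A\|.\tag{3.5}$$
Call $\Phi$ *admissible* if its values have at most $N^2$ rows and columns, $v(\Phi)\le1$, and $\|\Phi(e)\|\le\sqrt\ell$ for all $e$.

**Lemma 3.2.** *Let $\Xi$ have independent centered entries with $|\Xi_e|\le z/q$ and $\mathbb E\Xi_e^2\le z^2/q$. For each admissible $\Phi$, with probability at least $1-N^{-10}$,*
$$\|\Phi(\Xi)\|\le12z\eta/\sqrt\ell.$$

*Proof.* The matrix Bernstein inequality [11, Theorem 1.6] concerns independent centered $a\times b$ matrices $X_e$ with $\|X_e\|\le L$. If both $\|\sum\mathbb EX_eX_e^\top\|$ and $\|\sum\mathbb EX_e^\top X_e\|$ are at most $\sigma^2$, it gives
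$$\mathbb P\Big(\Big\|\sum_eX_e\Big\|\ge t\Big)\le(a+b)\exp\Big(-\frac{t^2/2}{\sigma^2+Lt/3}\Big).$$
Take $X_e=\Xi_e\Phi(e)$, $\sigma^2=z^2/q$, $L=z\sqrt\ell/q$ and $t=12z\sqrt{\log N/q}$. Since $\eta\le1$, the right side is at most $2N^2N^{-14}\le N^{-10}$. □

Our certificate combines the least-squares correction of [2] with the independent batches of [4]. The next lemma is the reason that two batches suffice.

**Lemma 3.3.** *Fix at most $N^2$ admissible maps $\Phi$ whose values have at most $N$ rows and columns. Put*
$$\mathcal N=(\mathcal P_T\mathcal R_2\mathcal P_T)^\dagger,\qquad\mathcal C=\mathcal R_2\mathcal N.$$
*With probability at least $1-N^{-7}$ over $\Gamma_2$, the following hold.*

1. *$\|\mathcal P_T\mathcal R_2\mathcal P_T-\mathcal P_T\|\le1/2$. Hence $\mathcal I-\mathcal C$ maps into $T^\perp$.*
2. *Each $\Phi(\mathcal I-\mathcal C)/5$ is admissible.*
3. *Each map $\mathcal W\mapsto q(\mathcal C\mathcal W)_e/(2\sqrt\ell)$ is admissible.*

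*Proof.* We apply Lemma 3.2 to $\Xi_e=\mathbf 1_{e\in\Gamma_2}/q'-1$ with $z=1$, regarding $\mathcal P_Te$ as a vector. The map $e\mapsto(\mathcal P_Te)(\mathcal P_Te)^\top/\sqrt\ell$ is admissible. So the norm in the first assertion is at most $12\eta\le1/2$. Consequently $\mathcal P_T\mathcal C=\mathcal P_T$, $\|\mathcal N\|\le2$ and $\|\mathcal Ne\|_F\le2\sqrt\ell$.

For a given $\Phi$, define $\Phi'(e)=\Phi(e)\otimes(\mathcal P_Te)^\top/\sqrt\ell$. This map is admissible because
$$\Phi'(e)\Phi'(e)^\top\preceq\Phi(e)\Phi(e)^\top,\qquad\Phi'(e)^\top\Phi'(e)\preceq\Phi(e)^\top\Phi(e)\otimes I.$$
Up to a permutation of columns, $\sqrt\ell\,\Phi'(\Xi)$ is the block row of $\Phi(\mathcal R_2-\mathcal I)\mathcal P_T$. The same argument for the transpose of $\Phi$ controls the block column. Thus $v(\Phi\mathcal R_2\mathcal P_T)\le1+12\eta\le2$.

Since $\Phi\mathcal C=(\Phi\mathcal R_2\mathcal P_T)\mathcal N$, (3.5) gives $v(\Phi\mathcal C)\le4$ and $\|\Phi\mathcal Ce\|\le4\sqrt\ell$. This proves the second assertion.

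Finally, $(\mathcal C\mathcal W)_e=\mathbf 1_{e\in\Gamma_2}\langle\mathcal Ne,\mathcal W\rangle/q'$. So the map in the third assertion is the inner product with an element of $T$ of Frobenius norm at most one. Such an element has entries of magnitude at most $\sqrt\ell$. Lemma 3.2 was used at most $2N^2+1$ times. □

### 3.3 Dual Certificates

Let $\mathcal Y_k$ be the refolding of $UV^\top$, so that $\|\mathcal Y_k\|_\infty\le\theta/2$. For $j\ne k$, let $\mathcal Y_j$ attain the maximum in (2.1) at $\mathcal X_0$. Put $\mathcal G=\sum_j\mathcal Y_j$. These tensors are deterministic, and
$$\|\mathcal G\|_\infty\le p\theta,\qquad\|\mathcal Y_j\|_F\le2\sqrt\nu.$$

For each $i\ne k$, let $A$ and $B$ be the disjoint sides of splits $i$ and $k$, and let $C$ contain the remaining modes. This is where cross-freeness is used. We view tensors as $n_A\times n_B\times n_C$ arrays, and put
$$Y_A=(\mathcal Y_i)_{(A)},\qquad Q_A=Y_AY_A^\top,\qquad\ell_A=4\nu/n_A,\qquad P_A=\big((I-Q_B)\mathcal Y_i\big)_{(A)}^\top.$$
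Define $Y_B,Q_B,\ell_B,P_B$ by exchanging $(i,A)$ and $(k,B)$.

The diagonal entries of $Q_A$ are at most $\ell_A\le\ell$. Since $0\preceq Q_A\preceq I$, all its entries have magnitude at most $\ell_A$, and its rows have norm at most $\sqrt{\ell_A}$. Note also that
$$\mathcal W_{(A)}P_A=\big((I-Q_B)\mathcal W\big)_{(A)}Y_A^\top.$$

The *test maps* send $\mathcal W$ to the following quantities. Items 2–5 are taken for every $i\ne k$, and also with $A$ and $B$ exchanged.

1. Each $\mathcal W_{(j)}/\sqrt m$, for $1\le j\le p$.
2. Each entry of $Q_A\mathcal W/\sqrt\ell$.
3. Each $A$-fiber of $\mathcal W/\sqrt{n_A}$, and the matrix $\mathcal W_{(A)}P_A/\sqrt{n_A}$.
4. Each row of $\mathcal W_{(A)}P_A/(2\sqrt\nu)$.
5. Each slice $\mathcal W(\cdot,\cdot,c)/\sqrt{\max(n_A,n_B)}$.

There are at most $11pN$ test maps, which is at most $N^2$ by (2.4). All are admissible. For items 1, 3 and 5, use $d\le n_A,n_B\le m$, $1/d\le\ell$, $\|P_A\|\le1$ and $\|P_A\|_F^2\le n_A$. For item 2, use the bounds on $Q_A$. For item 4, we have $\|P_A\|_F\le2\sqrt\nu$, and row $(b,c)$ of $P_A$ has norm at most
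$$\theta\sqrt{n_A}+\|Y_A(Q_Be_b\otimes e_c)\|\le2\sqrt\ell.$$
Define $\|\mathcal W\|_{\rm test}=\sqrt m\max_\Phi\|\Phi(\mathcal W)\|$, with the maximum taken over the test maps.

**Lemma 3.4.** *If $\mathcal W\in T^\perp$ and $\|\mathcal W\|_{\rm test}\le\epsilon$, then $\mathcal G+\mathcal W\in\partial\Psi(\mathcal X_0)$.*

*Proof.* We have $\langle\mathcal G+\mathcal W,\mathcal X_0\rangle=\Psi_k(\mathcal X_0)\ge\Psi(\mathcal X_0)$. By (2.2), it therefore suffices to show that
$$\langle\mathcal W,\mathcal Z\rangle\le\Psi_i(\mathcal Z)-\langle\mathcal G,\mathcal Z\rangle\quad\text{for all }i\text{ and }\mathcal Z.\tag{3.6}$$
The $k$th unfolding of $\mathcal Y_k+\mathcal W/\epsilon$ has norm at most one. Hence, for every $\mathcal L$,
$$\langle\mathcal W,\mathcal L\rangle\le\epsilon\big(\|\mathcal L_{(k)}\|_*-\langle\mathcal Y_k,\mathcal L\rangle\big).\tag{3.7}$$
Since $\psi_j(\mathcal Z)\ge\langle\mathcal Y_j,\mathcal Z\rangle$, this proves (3.6) for $i=k$.

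Let $i\ne k$, and let $\mathcal Z=\mathcal L+\mathcal S$ attain $\psi_k(\mathcal Z)$. Put
$$D_A=\|\mathcal Z_{(A)}\|_*-\langle\mathcal Y_i,\mathcal Z\rangle,\qquad D_B=\|\mathcal L_{(B)}\|_*-\langle\mathcal Y_k,\mathcal L\rangle,$$
$$E=D_A+D_B+\theta\|\mathcal S\|_1.$$
The right side of (3.6) is at least $E/2$, because $\|\mathcal Y_k\|_\infty\le\theta/2$. By (3.7), it remains to prove
$$\epsilon D_B+\langle\mathcal W,\mathcal S\rangle\le E/2.\tag{3.8}$$

Apply Lemma 3.1 to $(Y_A,\mathcal Z_{(A)})$ and to $(Y_B,\mathcal L_{(B)})$, with norms $|\cdot|$ specified below. This gives $H_A,J_A,M_A$ and $H_B,J_B,M_B$. In both cases below $\|H_A\|,\|H_B\|\le1$, so $\|M_A\|,\|M_B\|\le2$. Since $Q_B\mathcal W=0$,
$$\langle\mathcal W,\mathcal S\rangle=\langle Q_A\mathcal W,\mathcal S\rangle+\langle\mathcal W,(M_A+J_A)(M_B+J_B)\mathcal S\rangle.\tag{3.9}$$
Test 2 gives $\|Q_A\mathcal W\|_\infty\le\epsilon\theta$, so the first term is at most $\epsilon\theta\|\mathcal S\|_1$.

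**[Separated families]** Use $|H|=\sqrt d\,\|H\|$, and expand
$$(M_A+J_A)(M_B+J_B)=M_AM_B+J_A(I-Q_B)+J_B(I-Q_A)-J_AJ_B.$$

- First, we bound the term $M_AM_B$. Separation gives $n_A/m=d/(n_Bn_C)\le1/d$. For $\Theta=(M_B^\top\mathcal W)_{(A)}$, tests 1 and 3 yield $\|\Theta\|\le2\epsilon$ and
$$\|\Theta Y_A^\top\|\le\|\mathcal W_{(A)}P_A\|+\|J_B\|\,\|\mathcal W_{(A)}\|\le2\epsilon/\sqrt d.$$
By (3.3), $|\langle\mathcal W,M_AM_B\mathcal Z\rangle|\le7\epsilon D_A$. Symmetrically, $|\langle\mathcal W,M_AM_B\mathcal L\rangle|\le7\epsilon D_B$.

- Second, we bound the other three terms entrywise. The rows of $J_A^\top$ have norm at most $\sqrt{\ell_A/d}$. Thus, if every $A$-fiber of a tensor $\mathcal V$ has norm at most $s\sqrt{n_A/m}$, then $\|J_A^\top\mathcal V\|_\infty\le s\theta$. This hypothesis holds for $\mathcal W$ with $s=\epsilon$, by test 3. It also holds whenever $\|\mathcal V\|_\infty\le s\theta$, since $m\theta^2\le1$. The same statements hold for $B$. Therefore
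$$\|J_A^\top(I-Q_B)\mathcal W\|_\infty\le\epsilon\theta,\quad\|J_B^\top(I-Q_A)\mathcal W\|_\infty\le2\epsilon\theta,\quad\|J_A^\top J_B^\top\mathcal W\|_\infty\le\epsilon\theta.$$

Altogether $\langle\mathcal W,\mathcal S\rangle\le7\epsilon(D_A+D_B)+5\epsilon\theta\|\mathcal S\|_1$. The left side of (3.8) is then at most $8\epsilon E\le E/2$.

**[Other cross-free families]** Here $\epsilon=1/(50\sqrt\nu)$. On side $A$, use
$$|H|=\max\Big\{\|H\|,\ \max_a\|H^\top e_a\|/\sqrt{\ell_A}\Big\},$$
and use the analogous norm on side $B$. The last term of (3.9) equals
$$\begin{aligned}\langle J_A^\top J_B^\top\mathcal W,\mathcal S\rangle&+\langle(I-Q_B)\mathcal W,M_A\mathcal Z\rangle-\langle(I-Q_A)\mathcal W,M_B\mathcal L\rangle\\&+\langle\mathcal W,J_AM_B\mathcal Z\rangle-\langle\mathcal W,J_BM_A\mathcal L\rangle.\end{aligned}$$

- For the first term, test 5 gives
$$\|J_A^\top J_B^\top\mathcal W\|_\infty\le\sqrt{\ell_A\ell_B}\;\epsilon\sqrt{\max(n_A,n_B)/m}\le2\sqrt\nu\,\epsilon\theta.$$

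- Tests 3 and 4 give $|\mathcal W_{(A)}P_A|\le\epsilon$, because $n_A\le m$. By (3.3) and symmetry, the second and third terms total at most $\frac72\epsilon(D_A+D_B)$.

- For the fourth term, (3.4) gives
$$\|(J_AM_B\mathcal Z)_{(A)}\|_*^2\le4D_A\big(4D_A+\langle M_B\mathcal Y_i,M_B\mathcal L\rangle+\langle M_B^\top M_B\mathcal Y_i,\mathcal S\rangle\big).\tag{3.10}$$
All rows and columns of $R_B:=I-M_B=(I+H_B)Q_B$ have norm at most $2\sqrt{\ell_B}$. So the rows of $I-M_B^\top M_B=R_B+R_B^\top M_B$ have norm at most $6\sqrt{\ell_B}$. The $B$-fibers of $\mathcal Y_i$ have norm at most $\theta\sqrt{n_B}$, and hence
$$\|M_B^\top M_B\mathcal Y_i\|_\infty\le13\sqrt\nu\,\theta.$$
Next, $\Theta=(M_B\mathcal Y_i)_{(B)}$ has norm at most $4\sqrt\nu$. Its rows have norm at most $\sqrt{\ell_B}+2\sqrt{\ell_B}\cdot2\sqrt\nu\le5\sqrt{\nu\ell_B}$. Thus $|\Theta Y_B^\top|\le5\sqrt\nu$, and (3.3) gives
$$|\langle M_B\mathcal Y_i,M_B\mathcal L\rangle|\le15\sqrt\nu\,D_B.$$
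The right side of (3.10) is therefore at most $60\sqrt\nu\,E^2$. By test 1, the fourth term has magnitude at most $8\sqrt\nu\,\epsilon E$. The fifth term satisfies the same bound, by exchanging $(i,A,\mathcal Z,\mathcal S)$ with $(k,B,\mathcal L,-\mathcal S)$.

Summing these bounds, the left side of (3.8) is at most $21\sqrt\nu\,\epsilon E\le E/2$. □

**Proof of Theorem 2.3.** Work on the event of Lemma 3.3 for the test maps. With $\circ$ denoting the entrywise product, put
$$\Xi=w\operatorname{sgn}(\mathcal E)\circ\xi+(\mathcal R_1-\mathcal I)\mathcal G.$$

- First, we control the random part. The tensor $\Xi$ is independent of $\Gamma_2$ and has independent centered entries, with
$$|\Xi_e|\le4p\theta/q,\qquad\mathbb E\Xi_e^2\le w^2\rho+p^2\theta^2/q\le19p^2\theta^2/(\beta q).$$
Apply Lemma 3.2 conditionally on $\Gamma_2$, with $z=5p\theta/\sqrt\beta$, to the admissible maps supplied by Lemma 3.3. This gives
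$$\|(\mathcal I-\mathcal C)\Xi\|_{\rm test}\le\frac{300p\eta}{\sqrt\beta},\qquad\|\mathcal C\Xi\|_\infty\le\frac{120p\eta}{\sqrt\beta}\cdot\frac\theta q.\tag{3.11}$$
These bounds hold with the same probability when $\xi'$ replaces $\xi$. By (3.2) and the triangle inequality, they also hold for
$$\bar\Xi=w\operatorname{sgn}(\mathcal E)\circ\mathcal P_{\Gamma^c}\xi+(\mathcal R_1-\mathcal I)\mathcal G.$$
The total failure probability is at most $N^{-7}+2(N^2+N)N^{-10}\le N^{-5}$.

- Second, we control the quadratic perturbation $\mathcal F=\tau(\mathcal E_0-\mathcal X_0)$. Since $\mathcal X_0\in T$ and $\Gamma_2$ is uncorrupted, Lemma 3.3 gives $\|\mathcal X_0\|_F^2\le2\|\mathcal B\|_F^2/q$. Hence
$$\sqrt m\,\|\mathcal F\|_F\le\sqrt m\,\tau\big(\|\mathcal B\|_F+2\|\mathcal X_0\|_F\big)\le5/\sqrt{\beta\rho d}\le5\eta.$$
By (3.5) and Lemma 3.3,
$$\|(\mathcal I-\mathcal C)\mathcal F\|_{\rm test}\le25\eta,\qquad\|\mathcal C\mathcal F\|_\infty\le10\eta\theta/q.\tag{3.12}$$

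- Third, we assemble the certificate. Put $\mathcal W=(\mathcal I-\mathcal C)(\bar\Xi+\mathcal F)\in T^\perp$. By (3.1), (3.11) and (3.12), we have $\|\mathcal W\|_{\rm test}\le\epsilon/2$. Define
$$\mathcal Y=\mathcal G+\mathcal W-\mathcal F=w\operatorname{sgn}(\mathcal E)\circ\mathcal P_{\Gamma^c}\xi+\mathcal R_1\mathcal G-\mathcal C(\bar\Xi+\mathcal F).$$
The last two terms are supported on $\Gamma$. So $\mathcal Y$ vanishes outside $\Omega$, equals $w\operatorname{sgn}(\mathcal E_0)$ on $\Lambda$, and is bounded by $w$ outside $\Gamma$. On $\Gamma$ it is bounded by $(p+1)\theta/q\le2w/3$. Therefore, for every tensor $\Delta$,
$$w\|\mathcal E_0-\mathcal P_\Omega\Delta\|_1\ge w\|\mathcal E_0\|_1-\langle\mathcal Y,\Delta\rangle+\tfrac w3\|\mathcal P_\Gamma\Delta\|_1.$$

- Last, we prove uniqueness. Let $\mathcal W'\in T^\perp$ satisfy $\|\mathcal W'\|_{\rm test}\le\epsilon/2$. Apply Lemma 3.4 to $\mathcal W+\mathcal W'$, and use the last display and the convexity of the quadratic terms. This gives
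$$f(\mathcal X_0+\Delta)-f(\mathcal X_0)\ge\langle\mathcal W',\Delta\rangle+\tfrac w3\|\mathcal P_\Gamma\Delta\|_1.$$
Take $\mathcal W'$ to be a small positive multiple of $\mathcal P_{T^\perp}\Delta$. The right side is positive unless $\Delta\in T$ and $\mathcal P_\Gamma\Delta=0$. In that case the first assertion of Lemma 3.3 forces $\Delta=0$. □

### 3.4 Indistinguishable Tensors

**Proof of Theorem 2.4(a).** Let $A$ and $A'$ be sides of crossing splits. Merge the modes into four nonempty groups, in the order
$$A\cap A',\qquad A\setminus A',\qquad A'\setminus A,\qquad(A\cup A')^c.$$
Partition the index set of each group into one singleton, labeled $0$, and three nearly equal blocks, labeled $1,2,3$. Each group has at least 10 indices, so each of these three blocks contains at least a quarter of them.

Let $[abcf]$ be the indicator tensor of the product of the blocks labeled $a,b,c,f$. Define
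$$\mathcal X'=\sum_{i,j=1}^3[ijji]+[0131]+[1013]+[0033]+[3202]+[2320]+[3300],$$
$$\mathcal X=\mathcal X'+[0000].$$
These 0/1 tensors differ in the single entry $[0000]$.

In the unfolding along $A$, the cell $[abcf]$ has row label $ab$ and column label $cf$. The support of $\mathcal X_{(A)}$ is the union of the five rectangles
$$\{13,01\}\times\{31\},\qquad\{31,10\}\times\{13\},\qquad\{32\}\times\{23,02\},$$
$$\{23\}\times\{32,20\},\qquad\{33,00\}\times\{33,00\},$$
and the four rectangles $\{ij\}\times\{ji\}$ with $i,j\in\{1,2\}$.

In the unfolding along $A'$, the row label is $ac$ and the column label is $bf$. The support of $\mathcal X'_{(A')}$ is the union of the two rectangles
$$\{11,03\}\times\{11,03\},\qquad\{22,30\}\times\{22,30\},$$
and the seven rectangles $\{ij\}\times\{ji\}$ with $i,j\in\{1,2,3\}$ and $ij\notin\{11,22\}$.

In each list, the row sets are pairwise disjoint and so are the column sets. Each matrix is therefore a direct sum of nine all-ones blocks, padded with zeros, and has rank 9. Its polar factor equals $s^{-1/2}$ on a block with $s$ entries. Every block contains a cell $[ijji]$ with $i,j\ge1$, so $s\ge N/256$. Both matrices are thus $256$-incoherent.

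Take $\mathcal E=[0000]$ for the target $\mathcal X'$, and $\mathcal E=-[0000]$ for the target $\mathcal X$. The two experiments differ only at that entry. Under $\mathcal X'$, it is missing, reads 0, or reads 1 with probabilities $1-\rho$, $\rho(1-\gamma)$ and $\rho\gamma$. Under $\mathcal X$, the last two probabilities are exchanged. The total variation distance is $(1-2\gamma)\rho$, so the two failure probabilities sum to at least $1-(1-2\gamma)\rho$. □

**Proof of Theorem 2.4(b).** Choose a $d\times m$ unfolding in $\mathfrak F$. Let $u$ be the indicator of $b=\lceil d/\nu\rceil\le2d/\nu$ rows, and let $s\in\{\pm1\}^m$ be uniformly random. The matrix $us^\top$ is $\nu$-incoherent.

Independently for each column, its support is entirely unobserved with probability
$$(1-\rho)^b\ge\exp(-2\rho b)\ge N^{-1/4}.$$
Since $m\ge\sqrt N$, this happens for some column with probability at least $1-\exp(-N^{1/4})$. The sign of that column is then independent of the data, so the estimator fails with conditional probability at least $1/2$. Averaging over $s$ gives a fixed target with the stated failure probability. □

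## 4 Discussions

One incoherent mode, unknown in advance, is enough for exact recovery by a single convex program, provided the sum of nuclear norms is replaced by (2.2). For fixed order and a fixed incoherence parameter $\nu\ge256$, the boundary of this phenomenon is combinatorial. Ignorance of the unfolding costs a constant factor in the minimax sample size for a cross-free family, and costs essentially the whole tensor for any other family. The obstruction concerns exact recovery only, since the two tensors in Theorem 2.4(a) are very close in Frobenius norm.

Several quantitative questions remain. We do not know whether the factor $p^2$, the counterpart of $K^2$ in [6], is necessary. Nor do we know whether $\nu^2$ can be replaced by $\nu$ for families that are not separated. The rate (2.4) is governed by the least balanced unfolding in the family. This is unavoidable in the worst case, but an individual target whose incoherent unfolding is better balanced might need fewer samples. Finally, without corruption one may hope to replace (1.1) by the weaker incoherence condition of [5, 13].
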